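\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Da}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\pf}{\noindent\textbf{Proof} }

\title{Status Control of Explosion in a Nonlinear Stochastic Parabolic Model of Language Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Abrams--Strogatz model of two competing languages, with the statuses and growth rates as controls. The exchange of speakers conserves mass, has degree $\alpha+1>2$ and takes both signs. We prove that on a flat torus, in every dimension, for every $\alpha>1$ and all positive diffusion coefficients, a sufficiently large ratio between the statuses, in either direction, gives a unique global solution almost surely. The required ratio depends only on the dimension, $\alpha$, the diffusion coefficients and the relative width of the band in which the higher status varies. It is independent of the initial densities, the noise and the time horizon. The theorem covers a class of two-species kinetics of arbitrary degree without triangular structure. The condition on the statuses cannot be removed. Without noise and advection, in dimension at least two, for every $\alpha>1$ and every ratio of diffusion coefficients above an explicit threshold, there are constant statuses and smooth data for which the solution explodes in finite time.
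\end{abstract}

\noindent\textbf{Keywords:} Language competition, Status control, Nonlinear stochastic parabolic system, Global existence, Finite time explosion.

\medskip
\noindent\textbf{MSC:} 35K57, 35R60, 35B44, 93E20.

\section{Introduction}
Languages spoken in the same area compete for speakers. In the model of Abrams and Strogatz \cite{AS}, a language attracts speakers at a rate proportional to its status and to a power $\alpha$ of its share of the population. Their data gave $\alpha\approx1.31$. Patriarca and Heinsalu \cite{PH} studied a spatial version with diffusion, advection and logistic growth. Esmaili and Eslahchi \cite{EE} considered it with two diffusion coefficients and multiplicative noise, and posed an optimal control problem for the statuses and growth rates. That problem makes sense only for policies under which the densities stay finite. Theorem 1 of \cite{EE} asserts that they always do, with a brief appeal to fixed point theorems.

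This assertion meets a basic difficulty in the theory of reaction--diffusion systems with control of mass \cite{P}. Hollis, Martin and Pierre \cite{HMP} proved global existence for triangular systems of any polynomial degree, in which mass passes essentially in one direction. Milesis and Salins \cite{MS} treated triangular systems with multiplicative noise. Without such structure, global existence is known for quadratic and slightly superquadratic growth \cite{CGV,S,FMT}, for cubic growth in one dimension \cite{STY}, and for nearly equal diffusion coefficients \cite{CMT}. For complex balanced networks, a suitable transport noise gives global solutions with high probability \cite{AKT}. On the other hand, Pierre and Schmitt \cite{PS1,PS2} showed, with specially constructed nonlinearities, that control of mass alone allows explosion. In the language model each language gains speakers wherever it is sufficiently dominant, and both gains have degree $\alpha+1$. None of these results decides the question for general $\alpha$ and general diffusion coefficients.

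In this paper we show that the answer depends on the control. Our main result, Theorem \ref{global}, gives global existence on a torus whenever one status exceeds the other by a fixed factor. It says more generally that the conclusion of \cite{HMP}, for a conservative exchange $-f_1^pf_2^q$, survives small perturbations \emph{of the same degree and of either sign}, for all initial data at once. Continuous dependence cannot give this. The weaker reaction prevails in a sector of the state space, and it is arbitrarily fast there when the densities are large. Theorem \ref{explode} shows that a restriction is necessary: if $\alpha>\max\{1,2/n\}$ in dimension $n$ and $D_2/D_1$ is large enough, the noiseless model has exploding solutions for certain status ratios near $(D_2/D_1)^{\alpha-1}$. In particular, Theorem 1 of \cite{EE} does not hold in its stated generality.

The proof of Theorem \ref{global} compares local averages of the population at successive scales. At a scale where reaction is not much faster than diffusion, the weaker reaction is negligible. At any other scale we prove that the stronger language, once present, converts the whole neighbourhood almost instantly. The population then diffuses with essentially one coefficient at each time, and cannot concentrate. We borrow the duality idea of \cite{HMP}, Barenblatt's self-similar solution \cite{KPV}, a barrier of Krylov--Safonov type (see \cite{L}), the point selection of \cite{PQS}, and a critical radius in the spirit of \cite{Sh}. Theorem \ref{explode} uses the matching of transition layers, as in \cite{F}, and the Lyapunov--Perron method.

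Section 2 describes the model. Subsection 2.1 introduces an adjoint equation, Subsection 2.2 proves global existence, and Subsection 2.3 constructs exploding solutions. Section 3 contains the conclusions. The auxiliary lemmas are proved in the Appendix.

\section{Model and Status Control Problem}
The densities $f_1,f_2$ of the speakers satisfy
\begin{equation}\label{model}
\begin{aligned}
df_1&=\Big(D_1\Delta f_1-\nabla\cdot(F_1f_1)+\beta_1f_1\big(1-\tfrac{f_1+f_2}N\big)+R\Big)dt+f_1\sum_{i=1}^lh_{i,1}\,dB_i,\\
df_2&=\Big(D_2\Delta f_2-\nabla\cdot(F_2f_2)+\beta_2f_2\big(1-\tfrac{f_1+f_2}N\big)-R\Big)dt+f_2\sum_{i=1}^lh_{i,2}\,dB_i
\end{aligned}
\end{equation}
in $\Omega$, with $f_j(\cdot,0)=f_j^0$. Here $D_1,D_2,N$ are positive constants, and $(B_i)$ is a Brownian motion for a filtration satisfying the usual conditions. In the language model
\begin{equation}\label{AS}
R=k\,(s_1f_1^\alpha f_2-s_2f_1f_2^\alpha),\qquad k>0,\quad\alpha>1,
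\end{equation}
where the statuses $s_j(x,t)$ are bounded, nonnegative and progressively measurable. We use the following assumptions.

\medskip
\noindent\textbf{A.} $\Omega$ is a flat torus of dimension $n\ge1$. Functions on $\Omega$ are regarded as periodic functions on $\R^n$.

\noindent\textbf{B.} $F_j\in C^1(\Omega;\R^n)$ and $h_{i,j},f_j^0\in C^2(\Omega)$ are deterministic, and $f_j^0\ge0$. The growth rates $\beta_j(x,t)$ are bounded, nonnegative and progressively measurable.

\noindent\textbf{C.} $R=R(\omega,x,t,f_1,f_2)$ is progressively measurable, vanishes when $f_1f_2=0$, and is locally Lipschitz in $(f_1,f_2)\in[0,\infty)^2$, uniformly in the other variables.

\medskip
The exchange term \eqref{AS} satisfies \textbf{C}. By Lemma \ref{local} (see Appendix), there is a unique nonnegative adapted solution up to an explosion time $\zeta$. The problem is to find statuses for which $\zeta=\infty$, whatever the initial densities are.

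\subsection{Adjoint Equation}
Since $R$ cancels in the sum of the two equations, the total population can be tested against any $\Phi$ with $\Phi_\tau\ge D_j\Delta\Phi$ for both $j$, where $\tau$ is backward time. The extremal case is Barenblatt's equation $\Phi_\tau=\max_jD_j\Delta\Phi$ \cite{KPV}. We derive what we need about it.

Let $0<\gamma<\min\{1,n/2\}$ and $b=n/2-\gamma$. Let $y_1=\mathsf M(\gamma,\frac n2,\cdot)$ and $y_2=\mathsf U(\gamma,\frac n2,\cdot)$ be the Kummer and Tricomi functions \cite[Chapter 13]{DLMF}. They are positive solutions of $ty''+(\frac n2-t)y'=\gamma y$ on $(0,\infty)$, with $y_1'>0>y_2'$ and $y_2\sim t^{-\gamma}$ at infinity. Put $Q_j(t)=t(1-y_j'/y_j)$. Then $Q_1\to b$ and $Q_2=t+O(1)$ as $t\to\infty$.

\begin{lem}\label{kummer}
Each $Q_j-b$ has exactly one zero $\xi_j>0$, where it changes from negative to positive. The number
\[\Lambda_n(\gamma):=\xi_1/\xi_2\]
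exceeds $1$ and tends to $\infty$ as $\gamma\uparrow\min\{1,n/2\}$. There is a positive radial $\phi\in C^2(\R^n)$, with Gaussian decay and $|\nabla\phi|\le C(1+|y|)\phi$, such that
\[D\Delta\phi+\tfrac12y\cdot\nabla\phi+b\phi\le0\qquad\text{for }1\le D\le\Lambda_n(\gamma).\]
\end{lem}
\pf Both $Q_j$ solve $tQ'=Q^2-(\frac n2-1)Q+t(b-Q)$. At $Q=b$ the right side is $b(1-\gamma)>0$, so there is at most one crossing. We have $b-Q_1=b\,\mathsf M(\gamma-1,\frac n2,t)/y_1$, and $\mathsf M(\gamma-1,\frac n2,t)$ decreases from $1$ to $-\infty$. Also $Q_2(0+)=\max\{\frac n2-1,0\}<b$. Hence both zeros exist, and $Q_1<t<Q_2$ gives $\xi_2<b<\xi_1$. In the stated limit, $\xi_1\to\infty$ if $n\ge2$, because $\mathsf M(0,\frac n2,\cdot)=1$. If $n=1$, then $\xi_2\to0$ while $\xi_1$ stays away from zero.

Write $t=|y|^2/4$ and $\Lambda=\Lambda_n(\gamma)$. Set $\phi=e^{-t}y_1(t)$ for $t\le\xi_1$, and $\phi=Ce^{-t/\Lambda}y_2(t/\Lambda)$ for $t\ge\xi_1$, with $C$ chosen for continuity. Let $(\varrho,Q)$ be $(1,Q_1(t))$ in the first region and $(1/\Lambda,Q_2(t/\Lambda))$ in the second. Then $\frac12y\cdot\nabla\phi=-Q\phi$ and $\Delta\phi=-\varrho(b-Q)\phi$. So $\phi$ is $C^2$, and the expression in the lemma equals $(1-D\varrho)(b-Q)\phi\le0$.\qed

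\subsection{Existence and Uniqueness of the Global Solution}\label{secglobal}
\begin{theorem}\label{global}\textup{\textbf{(Global Existence)}}
Let $n\ge1$, $\alpha>1$, $D_1,D_2>0$, $C_0\ge1$, and $p,q\ge0$ with $p+q=\alpha+1$. There is $\delta\in(0,1)$, depending only on these numbers, with the following property. Let \textbf{A}--\textbf{C} hold, and suppose that for some constants $\lambda>0$ and $C'\ge0$,
\begin{equation}\label{hyp}
|R|\le C_0\lambda(f_1+f_2)^{\alpha+1}+C',\qquad
R\le\lambda\big(\delta(f_1+f_2)^{\alpha+1}-f_1^pf_2^q\big)+C'.
\end{equation}
Then $\zeta=\infty$ almost surely.
\end{theorem}

\pf Multiplying the densities by $\lambda^{1/\alpha}$, we may take $\lambda=1$. This changes only $N$, $C'$ and the initial data. Suppose that $\mathbb P(\zeta\le T)>0$ for some $T$.

\step{Step 1. Local averages.} Put $f_j(\cdot,t)=f_j^0$ for $t<0$, and $w=1+f_1+f_2$. By Lemma \ref{kummer}, choose $\gamma_0$ with $\Lambda_n(\gamma_0)\ge\max\{D_1/D_2,D_2/D_1\}$. Set
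\[\sigma=1-\gamma_0,\qquad\mu=\frac\sigma{4\alpha},\qquad\varepsilon=\min\Big\{\frac\sigma{16},\frac{\alpha-1}4\Big\}.\]
Let $\psi$ be the multiple of $(1+|y|^2)^{-m/2}$ with integral one. The large number $m$ is fixed in Lemma \ref{mass}. Define
\[A(x,t,r)=\int_{\R^n}w(x+ry,t)\psi(y)\,dy\ge1,\qquad\Da(x,t,r)=r^2A(x,t,r)^\alpha.\]
The number $\Da$ compares the speeds of reaction and diffusion at scale $r$. The form of $\psi$ gives
\begin{equation}\label{elem}
(r'/r)^{m-n}A(x,t,r)\le A(x,t,r')\le(r/r')^nA(x,t,r),\qquad r'\le r.
\end{equation}
In the \emph{window} $(x,t,r)$ we use the functions
\[(U,V,W)(y,s)=\frac{(f_1,f_2,w)(x+ry,\,t+r^2s)}{A(x,t,r)},\]
and $\ip\cdot\cdot$ denotes integration in $y$ over $\R^n$.

Fix $\omega\in\{\zeta\le T\}$ outside a null set. For large $M$, let $T_M<\zeta$ be the first time at which $\max w=M$. Only times up to $T_M$ are considered. Put
\[r_0=M^{-1/2-\varepsilon},\qquad r_1=M^{-1/2-2\varepsilon}.\]
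Constants depend only on $n,\alpha,p,q,D_1,D_2,C_0$ and on any parameters displayed. The symbol $o(1)$ denotes a quantity tending to zero as $M\to\infty$, uniformly over windows with $r\le r_0$. Its rate may depend on $\omega$ and on all the data.

Lemmas \ref{morrey}--\ref{mass} (see Appendix) give three facts that do not use \eqref{hyp}. First, with a finite $C_\omega$ that may depend on all the data but not on $M$,
\begin{equation}\label{F1}
A(x,t,r)\le C_\omega\,r^{\sigma-2},\qquad r\le1.
\end{equation}
Second, for large $M$, $r\le r_0$ and $0\le s\le1$,
\begin{gather}
C^{-1}\le\ip{W(s)}\psi\le C,\label{F2}\\
\ip W\varphi\Big|_0^s=\int_0^s\big(\ip W{\varphi_s}+\ip{D_1U+D_2V}{\Delta\varphi}\big)\,ds'+o(1).\label{F3}
\end{gather}
Here $\varphi$ ranges over any fixed bounded subset of $\mathrm{Lip}([0,1];C^3)$ with supports in a fixed ball. Third, for large $M$,
\begin{equation}\label{F4}
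\int_{B_r(x)}w(\cdot,t)\ge c_0\,r^nA(x,t,r),\qquad r\le r_1.
\end{equation}
By \eqref{F2} and the form of $\psi$,
\begin{equation}\label{comp}
A(x',t',r)\le C(L)A(x,t,r)\quad\text{if }|x-x'|\le Lr,\ |t-t'|\le r^2,\ r\le r_0.
\end{equation}

We also need the equations in a window. Let $\Gamma_j=\sum_ih_{i,j}B_i$, and put $\Gamma_j=R=0$ at negative times. Multiply $U$ and $V$ by $\exp(\Gamma_j(x+ry,t)-\Gamma_j(x+ry,t+r^2s))=1+o(1)$, with $j=1$ and $j=2$ respectively. Call the results $\hat U,\hat V$. Since $r^2M=o(1)$ and $1/A\le W$, Lemma \ref{local} gives, for $|s|\le1$,
\begin{equation}\label{weq}
\begin{aligned}
(\partial_s-D_1\Delta)\hat U&=o(1)\cdot\nabla\hat U+o(1)W+(1+o(1))\mathcal R,\\
(\partial_s-D_2\Delta)\hat V&=o(1)\cdot\nabla\hat V+o(1)W-(1+o(1))\mathcal R,
\end{aligned}
\end{equation}
where $\mathcal R=r^2R/A$ satisfies
\[|\mathcal R|\le C_0\Da W^{\alpha+1}+o(1)W,\qquad\mathcal R\le\Da(\delta W^{\alpha+1}-U^pV^q)+o(1)W.\]
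At negative times these relations hold because $f_j^0\in C^2$.

\step{Step 2. The estimate to be proved.} We shall find constants $\kappa\in(0,\frac12)$ and $\delta$ such that, for large $M$,
\begin{equation}\label{G}
A(x,t,\kappa r)\le\kappa^{-\mu}A(x,t,r)\qquad\text{for all }x,\ t\le T_M,\ r\le r_1.
\end{equation}
The function $A$ extends continuously to $r=0$. So the maximum of $A(x,t,\kappa r)/A(x,t,r)$ over $x$ and $r\le r_1$ is continuous in $t$, and it is $1+o(1)$ for $t\le0$. If \eqref{G} fails, there is a first time $t_*>0$ at which equality holds, at some $x_*$ and $r_*\in(0,r_1]$. In Steps 3--6 all times are at most $t_*$. For these times, iteration of \eqref{G} together with \eqref{elem} gives
\begin{equation}\label{G1}
A(x,t,r')\le C(\kappa)\Big(\frac r{r'}\Big)^\mu A(x,t,r),\qquad
\Da(x,t,r')\le C(\kappa)\frac{r'}r\,\Da(x,t,r),\qquad r'\le r\le r_1.
\end{equation}
We call $(x_*,t_*-r_*^2,r_*)$ the \emph{main window}.

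\step{Step 3. Windows with bounded $\Da$.} Let $r\le r_1$ and $\Da(x,t,r)\le K$. We claim that
\begin{equation}\label{point}
W+|\nabla\hat U|+|\nabla\hat V|\le C(K,L,\kappa)\qquad\text{on }B_L\times[0,1].
\end{equation}
Let $d=\min\{L+2-|y|,\sqrt{1+s}\}$ and maximize $d^{2/\alpha}W$ over $\overline B_{L+2}\times[-1,1]$. Let $P$ be the value of $W$ at a maximum point $(y_0,s_0)$, and put $\vartheta=P^{-\alpha/2}$. If $\vartheta\ge d(y_0,s_0)/2$, the maximum is at most $4$. Otherwise $W\le4P$ on $B_\vartheta(y_0)\times[s_0-\vartheta^2,s_0]$. The interior gradient estimate for \eqref{weq} then gives $W(\cdot,s_0)\ge P/4$ on $B_{c\vartheta}(y_0)$, with $c=c(K)$. By \eqref{G1} and \eqref{comp}, $P\le C\vartheta^{-\mu}\le CP^{1/2}$ with $C=C(K,L,\kappa)$. In both cases $W$ is bounded on $B_{L+1}\times[-\frac12,1]$, and the gradient estimate gives \eqref{point}.

Consequently, on $B_L\times[0,1]$,
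\begin{equation}\label{tri}
(\partial_s-D_1\Delta)\hat U\le\iota-\tfrac12\Da\,\hat U^p\hat V^q,\qquad
(\partial_s-D_2\Delta)\hat V\ge-\iota,\qquad\iota=C(K,L,\kappa)\delta+o(1).
\end{equation}
Once $K,L,\kappa$ are fixed, we can make $\iota$ as small as we wish.

\step{Step 4. Local conversion.} Put $\eta=\kappa^{n+2}$ and $\mathcal Q=\overline B_{2r_*}(x_*)\times[t_*-r_*^2,t_*]$. Let $K\ge1$, to be fixed in this step. In Steps 4 and 5 we assume that the main window has $\Da\ge K'$. By \eqref{elem} and \eqref{comp}, we can choose $K'=K'(K,\kappa)$ so that
\[\rho(x,t):=\min\{r>0:\Da(x,t,r)=K\}\le\eta r_*/4\qquad\text{on }\mathcal Q.\]
Consider two points of $\mathcal Q$, with radii $\rho=\rho(x,t)$ and $\rho'=\rho(x',t')$. Then
\begin{equation}\label{slow}
|x-x'|\le\rho,\quad|t-t'|\le\rho^2\quad\Longrightarrow\quad C_1^{-1}\le\rho'/\rho\le C_1,
\end{equation}
where $C_1=C_1(\kappa)\ge1$ \emph{does not depend on $K$}. Indeed, $\Da(x',t',\rho)$ is comparable to $K=\Da(x',t',\rho')$ by \eqref{comp}, and \eqref{G1} applies to the two radii.

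For $0<\nu\le c_0/2$, call $(x,t)\in\mathcal Q$
\[\textit{seeded}\ \text{ if }\int_{B_\rho(x)}f_2\ge\nu\rho^nA(x,t,\rho),\qquad
\textit{converted}\ \text{ if }\int_{B_\rho(x)}(1+f_1)\le\nu\rho^nA(x,t,\rho).\]
By \eqref{F4}, a converted point is seeded. At a given time, Besicovitch's theorem covers $B_{2r_*}(x_*)$ by balls $B_{\rho_i}(x_i)\subset B_{3r_*}(x_*)$ with bounded overlap, where $\rho_i=\rho(x_i,t)$. By \eqref{F4} and \eqref{F2},
\[\sum_i\rho_i^nA(x_i,t,\rho_i)\le Cr_*^nA(x_*,t_*-r_*^2,r_*).\]
Hence we can fix $\nu=\nu(\kappa)$ so that, at each time $s$ of the main window,
\begin{equation}\label{cover}
\text{no point is seeded}\ \Longrightarrow\int_{B_2}V<\eta,\qquad
\text{all points are converted}\ \Longrightarrow\int_{B_2}U<\eta.
\end{equation}

Let $a=\frac12C_1^{-6}$. We claim that for large $K$, small $\delta$ and large $M$, chosen in this order,
\begin{equation}\label{ignite}
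(x,t)\text{ seeded},\quad|x'-x|\le\rho,\quad a\rho^2\le t'-t\le\rho^2\quad\Longrightarrow\quad(x',t')\text{ converted}.
\end{equation}
Work in the window $(x,t,\rho)$, put $L=C_1+1$, and use \eqref{tri} on $B_{L+2}$. Comparison of $\hat V+\iota s$ with the Dirichlet heat kernel gives a lower bound. The mean value inequality for the subsolution $(\hat U-\iota s)_+$, with \eqref{F2}, gives an upper bound. For small $\iota$ they read
\[\hat V\ge c_2,\qquad\hat U\le C_2\qquad\text{on }B_{L+1}\times[a/2,1],\]
where $c_2,C_2>0$ depend on $\kappa$ but not on $K$.

Put $\nu'=\nu/(C_1^2|B_1|)$. For $(y_0,s_0)\in B_L\times[a,1]$, consider
\[\hat U-C_2\big(|y-y_0|^2+2(s_0-s)/a\big)\qquad\text{on }B_1(y_0)\times[s_0-a/2,s_0].\]
This function is nonpositive on the parabolic boundary. Where it exceeds $\nu'/4$, its image under $\partial_s-D_1\Delta$ is at most
\[1+C_2(2/a+2nD_1)-\tfrac12K(\nu'/4)^pc_2^q.\]
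Fix $K=K(\kappa)$ so that this is negative. The maximum principle gives $\hat U(y_0,s_0)\le\nu'/4$. Also $1/A=(\rho^2/K)^{1/\alpha}=o(1)$. Thus, on $B_{\rho'}(x')\subset B_{L\rho}(x)$,
\[1+f_1(\cdot,t')\le\nu'A(x,t,\rho)=\nu'(\rho'/\rho)^{2/\alpha}A(x',t',\rho')\le\nu'C_1^2A(x',t',\rho').\]
This proves \eqref{ignite}.

\step{Step 5. Spreading.} In the main window, let $\bar s$ be the first $s\in[0,1]$ with $\int_{B_2}V(s)\ge\eta$, and let $\bar s=1$ if there is none. We claim that
\begin{equation}\label{switch}
\int_{B_2}V(s)<\eta\quad\text{for }s<\bar s,\qquad\int_{B_2}U(s)<\eta\quad\text{for }\bar s+\eta\le s\le1.
\end{equation}
Only the second part needs proof, and we may assume $\bar s<1$. By \eqref{cover}, there is a seeded point $(x_0,t_0)$ at the time corresponding to $\bar s$. Join it by a straight segment to any $(x,t)\in\mathcal Q$ with $t\ge t_0+\eta r_*^2$. Parametrize the segment by the time $\tau$, and write $\rho(\tau)$ for the radius along it. Its speed is at most $4/(\eta r_*)\le1/\rho(\tau)$. So along the segment, the spatial conditions in \eqref{slow} and \eqref{ignite} follow from the temporal ones.

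Put $\rho_0=\rho(t_0)$ and $\tau_0=t_0+\rho_0^2<t$. By \eqref{ignite}, all points with $\tau\in I=[\tau_0-\rho_0^2/2,\tau_0]$ are converted. For $\tau>\tau_0$, define
\[\tau^-=\tau-\tfrac12C_1^{-4}\rho(\tau)^2.\]
If $\tau^-\le\tau_0$, then \eqref{slow} gives $\rho(\tau)\le C_1\rho(\tau_0)\le C_1^2\rho_0$, so $\tau^-\in I$. In every case \eqref{slow} gives $a\le(\tau-\tau^-)/\rho(\tau^-)^2\le1$. Hence the point at $\tau$ is converted if the point at $\tau^-$ is. Since $\rho^2\ge KM^{-\alpha}$, the sequence $t,t^-,(t^-)^-,\dots$ enters $I$ after finitely many steps. So $(x,t)$ is converted, and \eqref{cover} proves \eqref{switch}. No error accumulates along the chain, so $\delta$ does not depend on its length.

\step{Step 6. Proof of \eqref{G}.} Let $\psi_\kappa=\kappa^{-n}\psi(\cdot/\kappa)$, and let $\chi\in C_c^\infty(B_2)$ be a cutoff equal to $1$ on $B_1$. For a step function $D(s)$ with values in $\{D_1,D_2\}$, put
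\[\varphi(\cdot,s)=\chi\,G(\cdot,s),\qquad G(\cdot,s)=\exp\Big(\int_s^1D(s')\,ds'\,\Delta\Big)\psi_\kappa.\]
The functions $G$ and $\nabla G$ are bounded on $1\le|y|\le2$, uniformly in $\kappa$. Therefore, with constants independent of $\kappa$,
\begin{gather*}
|\varphi_s+D\Delta\varphi|\le C,\qquad\varphi(\cdot,0)\le C,\qquad\psi_\kappa\le\varphi(\cdot,1)+C\psi,\\
\|\Delta\varphi(s)\|_1\le C(\kappa^2+1-s)^{-1},\qquad\|\Delta\varphi(s)\|_\infty\le C(\kappa^2+1-s)^{-1-n/2}.
\end{gather*}
Apply \eqref{F3} in the main window. Since $W-U-V$ is constant and $\int\Delta\varphi=0$, we obtain
\begin{equation}\label{dual}
\ip{W(1)}{\psi_\kappa}\le C+|D_1-D_2|\int_0^1\ip E{|\Delta\varphi|}\,ds,
\end{equation}
where $E=V$ when $D(s)=D_1$, and $E=U$ when $D(s)=D_2$.

If the main window has $\Da\ge K'$, take $D=D_1$ before $\bar s$ and $D=D_2$ afterwards. By \eqref{switch} and \eqref{F2}, the integral in \eqref{dual} is at most $C\eta\kappa^{-n-2}=C$.

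If it has $\Da<K'$, take $D\equiv D_2$. Use \eqref{tri} with $K'$ in place of $K$ and $L=3$, and decrease $\delta$ so that $\iota\le1$. The mean value inequality gives $U\le C$ on $B_2\times[\frac12,1]$. For $s\le\frac12$ we have $|\Delta\varphi|\le C$. So the integral is at most $C\log(1/\kappa)$.

In both cases \eqref{F2} yields
\[\kappa^{-\mu}=\frac{\ip{W(1)}{\psi_\kappa}}{\ip{W(1)}\psi}\le C_3\log(1/\kappa),\]
with $C_3$ independent of $\kappa$. Choose $\kappa$ so small that this is false. Then choose $K$, $K'$ and $\delta$ as above, and finally $M$ large. This proves \eqref{G}. Only the choice of $M$ involves $\omega$ and the remaining data.

\step{Step 7. Conclusion.} Let $w(x,T_M)=M$ and $r=M^{-\alpha/2}$, so that $r\le r_1$. Since $w\le M$ at earlier times, the interior gradient estimate at scale $r$ gives $A(x,T_M,r)\ge cM$. Now \eqref{G1} holds up to time $T_M$. Together with \eqref{F1}, it gives
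\[cM\le C(r_1/r)^\mu A(x,T_M,r_1)\le CC_\omega M^{\alpha\mu/2+(1/2+2\varepsilon)(2-\sigma)}\le CC_\omega M^{1-\sigma/8}.\]
This is impossible for large $M$.\qed

\begin{cor}\label{safe}\textup{\textbf{(Safe Policies)}}
Let \textbf{A} and \textbf{B} hold, let $R$ be given by \eqref{AS}, and let $C_0\ge1$. There is $\delta=\delta(n,\alpha,D_1,D_2,C_0)>0$ with the following property. If, for some constant $s_*>0$, one status takes its values in $[s_*,C_0s_*]$ and the other in $[0,\delta s_*]$, then \eqref{model} almost surely has a unique global solution.
\end{cor}
\pf If $s_2$ is the higher status, \eqref{hyp} holds with $\lambda=ks_*$, $p=1$ and $q=\alpha$. Otherwise exchange the indices. Take the smaller of the two values of $\delta$.\qed

\medskip
For such policies, a quadratic tracking cost as in \cite{EE} is almost surely finite on every horizon. In the same way, Theorem \ref{global} covers $R=k_1f_1^3f_2^2-k_2f_1^2f_2^3$ whenever $k_1/k_2$ is small enough or large enough. By even reflection it also covers the Neumann problem in a box, when $F_j=0$ and the functions $h_{i,j},f_j^0$ have zero normal derivative.

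\subsection{Explosion at Intermediate Statuses}
\begin{theorem}\label{explode}\textup{\textbf{(Explosion)}}
Let $\alpha>\max\{1,2/n\}$ and $D_2/D_1>\Lambda_n(1/\alpha)$. Every neighbourhood of $(D_2/D_1)^{\alpha-1}$ contains a number $S$ with the following property. Consider \eqref{model}--\eqref{AS} with $F_j=0$, $h_{i,j}=0$, constant $\beta_j\ge0$, and constant positive statuses with $s_2/s_1=S$. Let $\Omega$ be a flat torus, or a smooth bounded domain with homogeneous Dirichlet or Neumann conditions. Then there are nonnegative data in $C_c^\infty(\Omega)$ for which $\zeta<\infty$.
\end{theorem}

In the plane this applies to every $\alpha>1$. For the cubic case $\alpha=2$, the threshold is $\Lambda_2(1/2)\approx8.1$.

\medskip
\pf Rescale $x$ so that $D_1=1$, and put $d=1/D_2$ and $\gamma=1/\alpha$. Take $P_1,P_2,\lambda,\theta$ from Lemma \ref{profile} (see Appendix), and put $P=(P_1,dP_2)$. Then
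\[f^*(x,t)=(-t)^{-\gamma}P(x/\sqrt{-t})\]
solves the model with $\beta_j=0$ on $\R^n\times(-\infty,0)$, for $ks_1d=\lambda^2\theta^{1-\alpha}$ and $ks_2d^\alpha=\lambda^2(1-\theta)^{1-\alpha}$. The ratio $S=s_2/s_1$ tends to $d^{1-\alpha}$ as $\lambda\to\infty$. Multiplying $P$ by a constant gives any value of $ks_1$ with the same ratio. It remains to transfer this solution to $\Omega$ and to restore the growth terms. Extend $R$ as a $C^1$ function on $\R^2$ by writing $|f_j|^\alpha$.

\step{Step 1. Linearization.} Let $X=L^\infty(\R^n;\R^2)$, with the maximum norm on $\R^2$. For $e\in X$ and $0<\ell<1$, let $z$ solve the equation linearized at $f^*$ with $z(\cdot,-1)=e$. Set $\mathcal K_\ell e=\ell^{2\gamma}z(\ell\,\cdot,-\ell^2)$, so that $\mathcal K_{\ell\ell'}=\mathcal K_\ell\mathcal K_{\ell'}$. On $[-1,-\ell^2]$ the potential is bounded and tends to zero at spatial infinity. By Duhamel's formula, $\mathcal K_\ell$ is an operator of norm at most $\ell^{2\gamma}$ plus a compact operator with range in $C_0(\R^n)$.

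Let $\kappa=\min\{\gamma,2-2\gamma\}$. The essential spectral radius of $\mathcal K_{1/2}$ is at most $4^{-\gamma}<2^{-\kappa}$. Choose $\varrho\in(2^{-\kappa},1)$ so that the circle of radius $\varrho$ misses the spectrum. The spectral projection $\Pi$ for the exterior of this circle has finite rank. Each $e\in\Pi X$ equals $\mathcal K_{1/2}^je'$ with $\|e'\|\le C\varrho^{-j}\|e\|$. Its distance from $C_0(\R^n)$ is therefore $O((4^{-\gamma}/\varrho)^j)$ for every $j$, and hence zero. By density, there is a linear map $J:\Pi X\to C_c^\infty$ with $\Pi J=\mathrm{Id}$.

For a large integer $\nu$, put $\ell=2^{-\nu}$, $\varpi=\varrho^\nu$ and $\mathcal K=\mathcal K_\ell$. Then $\|\mathcal K\|\le\varpi/2$ on $\ker\Pi$, and $\|\mathcal K^{-1}\|\le1/(2\varpi)$ on $\Pi X$. Give sequences the norm $\|(e_j)\|_\varpi=\sup_j\varpi^{-j}\|e_j\|$. The problem
\begin{equation}\label{seq}
e_{j+1}=\mathcal Ke_j+g_j\quad(j\ge0),\qquad e_0\in\bar e+J\Pi X,
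\end{equation}
is solved by $\Pi e_j=-\sum_{i\ge j}\mathcal K^{j-i-1}\Pi g_i$, $e_0=\bar e+J\Pi(e_0-\bar e)$, and forward iteration in $\ker\Pi$. This solution satisfies
\[\|(e_j)\|_\varpi\le C_*\big(\|\bar e\|+\varpi^{-1}\|(g_j)\|_\varpi\big),\]
where $C_*$ depends only on $\Pi$ and $J$. Fix $\nu$ so large that $3C_*\ell^{2\gamma}\le\varpi/2$.

\step{Step 2. The nonlinear steps.} Assume $0\in\Omega$, identifying a torus with a period cell centred at $0$. Let $\chi$ be a smooth cutoff, supported in the interior and equal to $1$ near $0$. For small $r$, put $r_j=r\ell^j$ and $\Omega_j=\Omega/r_j$. The function $r_j^{2\gamma}f(r_jx,r^2+r_j^2t)$ solves the model on $\Omega_j$, with growth terms whose coefficients are $O(r_j^{2-2\gamma})$. Let $u$ solve this rescaled problem with $u(\cdot,-1)=P+e$ on $\Omega_j$. Define
\[\mathcal T_j(e)=\ell^{2\gamma}u(\ell\,\cdot,-\ell^2)-P\quad\text{on }\Omega_{j+1},\qquad\mathcal T_j(e)=0\quad\text{elsewhere}.\]
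On $[-1,-\ell^2]$, the function $\chi(r_jx)f^*$ solves the rescaled problem up to an error $O(r_j^\kappa)$, since $|f^*|\le C(1+|x|)^{-\gamma}$ and $\nabla f^*$ is bounded. By Gronwall's inequality, for small $r$ all $\mathcal T_j$ are defined and $C^1$ on a fixed small ball of $X$, and $\|\mathcal T_j(0)\|\le Cr_j^\kappa\le Cr^\kappa\varpi^j$.

We claim that $\|D\mathcal T_j(e)-\mathcal K\|\le3\ell^{2\gamma}$ when $r$ and $\|e\|$ are small. Let $z$ and $z_j$ be the linearized solutions on $\R^n$ and on $\Omega_j$, with the same datum of norm one. They are uniformly bounded. Their potentials are uniformly close, and both are small outside a large fixed ball $B_L$. Duhamel's formula gives $|z|\le1.1$ outside $B_L$. On $\overline B_L$, the difference $z_j-z$ tends to zero uniformly as $r,\|e\|\to0$, since it has zero initial value on a ball of radius $c/r$. The maximum principle and Gronwall's inequality on $\Omega_j\setminus B_L$ then give $|z_j|\le1.5$ there. This proves the claim.

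\step{Step 3. The solution.} In \eqref{seq}, take $\bar e=(\chi(r\,\cdot)-1)P$ and $g_j=\mathcal T_j(e_j)-\mathcal Ke_j$. By the choice of $\nu$, this is a fixed point problem with Lipschitz constant at most $\frac12$. For small $r$ it has a solution with $\|(e_j)\|_\varpi=O(r^\kappa)$ and $e_{j+1}=\mathcal T_j(e_j)$. The function $P+e_0$ is $\chi(r\,\cdot)P$ plus a small smooth function with fixed compact support. As $P>0$, it is nonnegative and belongs to $C_c^\infty(\Omega_0)$. The solution with datum $r^{-2\gamma}(P+e_0)(\cdot/r)$ exists on $[0,r^2)$. At time $r^2-r_j^2$ its maximum is at least $cr_j^{-2\gamma}$. Hence $\zeta=r^2$.\qed

\section{Conclusions}
When the two populations diffuse at sufficiently different rates, the choice of statuses can decide whether the model has a global solution. Our results are as follows.
\begin{itemize}
\item On a torus, a sufficiently large status ratio in favour of either language prevents explosion almost surely, for every $\alpha>1$ and all diffusion coefficients. One ratio works for all initial densities, noise coefficients and growth rates satisfying \textbf{B}.
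\item The same holds for every exchange term satisfying \textbf{C} and \eqref{hyp}, with no upper limit on its degree.
\item For $n\ge2$, $\alpha>1$ and $D_2/D_1>\Lambda_n(1/\alpha)$, consider the model on a torus with constant coefficients, no noise and no advection. The set of status ratios that allow explosion is nonempty, and it is bounded away from $0$ and $\infty$.
\end{itemize}
We have not determined this set exactly, and we make no claim that the explosions are stable. Theorem \ref{global} is not proved here for the Dirichlet problem of \cite{EE}.

\section*{Appendix}
This appendix contains the lemmas used above. For standard parabolic estimates we refer to \cite{L}. Lemmas \ref{morrey}--\ref{mass} use the notation of Subsection \ref{secglobal}.

\begin{lem}\label{local}
Under \textbf{A}--\textbf{C}, problem \eqref{model} has a unique maximal continuous adapted solution on an interval $[0,\zeta)$. It is nonnegative, and it is unbounded if $\zeta<\infty$. For $T'<\zeta$, the functions $g_j=e^{-\Gamma_j}f_j$ belong to $W^{2,1}_a(\Omega\times(0,T'))$ for all finite $a$, and
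\[\partial_tg_j-D_j\Delta g_j=b_j\cdot\nabla g_j+c_jg_j+e^{-\Gamma_j}\Big(\beta_jf_j\big(1-\tfrac{f_1+f_2}N\big)-(-1)^jR\Big),\]
where $b_j,c_j$ are almost surely bounded on bounded time intervals.
\end{lem}
\pf This is the usual exponential transformation, also used in \cite{EE}. It\^o's product rule shows that the two systems are equivalent. The transformed one is solved for each $\omega$ by truncation and Picard iteration, and the iterates are adapted. Parabolic $L^a$ estimates give the regularity. By \textbf{C}, the $j$th nonlinearity is a locally bounded multiple of $g_j$, so $g_j\ge0$.\qed

\begin{lem}\label{morrey}
Almost surely, \eqref{F1} holds for all $x$ and all $t\le T$ with $t<\zeta$.
\end{lem}
\pf Constants in this proof may depend on all the deterministic data. Take $\phi$ and $b$ from Lemma \ref{kummer} with $\gamma=\gamma_0$, and put $\Phi(x,\tau)=\tau^{-b}\phi(x/\sqrt{\tau\min_jD_j})$. Then $\Phi_\tau\ge D_j\Delta\Phi$ for both $j$. Treating $|x|\le\tau^{1/4}$ and $|x|>\tau^{1/4}$ separately gives $|\nabla\Phi|\le C\tau^{-3/4}\Phi+C\psi$ for $\tau\le T+2$. For $0\le t<t_0\le T+2$, let
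\[I(t)=\int_{\R^n}(f_1+f_2)(x_0+y,t)\big(\Phi(y,t_0-t)+\psi(y)\big)\,dy.\]
We have $I(0)\le C$. The exchange terms cancel and the quadratic logistic terms are nonpositive. So the drift of $I$ is at most $C(t_0-t)^{-3/4}I$, and its quadratic variation has rate at most $CI^2$. By It\^o's formula, $\log(1+I)$ is at most $C$ plus a martingale with quadratic variation at most $C$. Hence, for small $r$,
\[\mathbb P\Big(\sup_{t<t_0\wedge\zeta}I>r^{-\sigma}\Big)\le e^{-c\log^2r}.\]
Apply the Borel--Cantelli lemma over dyadic $r$, points $x_0\in r\mathbb Z^n$ near a period cell, and $t_0\in r^2\mathbb N$. Choosing $t_0-t\in[r^2,2r^2]$, we get
\[\int_{B_r(x)}(f_1+f_2)(\cdot,t)\le C_\omega r^{2b-\sigma}=C_\omega r^{n+\sigma-2}.\]
Summation against $\psi$ gives \eqref{F1}.\qed

\begin{lem}\label{cons}
Almost surely on $\{\zeta\le T\}$, \eqref{F2} and \eqref{F3} hold.
\end{lem}
\pf First consider grid windows: $r\le2r_0$ is dyadic, $x\in r\mathbb Z^n$ is near a period cell, and $t\in r^2\mathbb Z$. For $\varphi=\psi$ or $\varphi\in C_c^2(\R^n)$, put
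\[E_\varphi(s)=\ip{W(s)-W(0)}\varphi-\int_0^s\ip{D_1U+D_2V}{\Delta\varphi}\,ds',\qquad X(s)=\ip{W(s)}\psi.\]
The normalizing factor $A(x,t,r)$ is known at time $t$, and $X(0)=1$. By \eqref{model}, $E_\varphi$ is a local martingale plus a drift. The quadratic variation has rate at most $C_\varphi r^2X^2$. Up to $T_M$, the drift has modulus at most $C_\varphi(r+r^2M)X=o(1)X$. Here $C_\varphi$ may depend on the data. At negative times the martingale vanishes and the drift obeys the same bound.

Let $c=\max_jD_j\sup|\Delta\psi|/\psi$, and stop the martingale at $\zeta$ or when $X=2e^c$. The probability that its modulus exceeds $r^{1/2}$ on $[0,1]$ is at most $2e^{-c_\varphi/r}$. This event does not involve $M$. By the Borel--Cantelli lemma, almost surely it occurs for only finitely many grid windows with $t\le T$, for each $\varphi$ in a given countable family. For $\varphi=\psi$, Gronwall's inequality shows that $X$ does not reach $2e^c$ and that $X\ge e^{-c}/2$. Thus \eqref{F2} holds, and $E_\varphi=o(1)$ for each member of the family.

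By \eqref{F2}, the functionals $\varphi\mapsto E_\varphi(s)$ are uniformly bounded in the $C^2$ norm on functions supported in a fixed ball. Taking the family dense, we conclude that they tend to zero uniformly on $C^3$-bounded sets of such functions. Any window of radius $r$ is covered in time by two consecutive grid windows, with radius in $[r,2r)$ and centre within $2\sqrt n\,r$. So both conclusions extend to all windows. Finally, for time-dependent $\varphi$ the error in \eqref{F3} is $E_{\varphi(s)}(s)-\int_0^sE_{\varphi_s(s')}(s')\,ds'=o(1)$.\qed

\begin{lem}\label{mass}
If $m=m(n,\alpha,D_1,D_2)$ is large enough, then \eqref{F4} holds for large $M$.
\end{lem}
\pf For $b>0$, let $\varphi=\tau^{-Q}(1-\xi)_+^5$ with $\xi=|y|^2/(b\tau)$. Where $\xi<1$,
\[D_j\Delta\varphi-\varphi_\tau=\tau^{-Q-1}(1-\xi)^3\Big[Q(1-\xi)^2-\Big(5\xi+\frac{10nD_j}b\Big)(1-\xi)+\frac{80D_j}b\xi\Big].\]
This is nonnegative for both $j$ if $Q=Q(b)$ is large. When $\tau$ is a constant minus $s$, \eqref{F3} shows that $\ip W\varphi$ is nondecreasing up to $o(1)$. Fix $m>\max\{2Q(1)+1,\ n+1+1/\varepsilon\}$.

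Fix $(x,t)$ and put $a(r)=r^nA(x,t,r)$, which increases with $r$. For a constant $H\ge2$, call $r\le r_0/H$ \emph{good} if $a(Hr)\le H^{m-1}a(r)$. Let $r$ be good, and use the window $(x,t-r^2,r)$. For $|y|\ge H$ we have $\psi(y)\le2^{m/2}H^{-m}\psi(y/H)$. So \eqref{F2}, at the scales $r$ and $Hr$, gives $\int_{|y|\ge H}W(0)\psi\le C/H$ with $C$ independent of $H$. Fix $H\ge2C$. Then $\int_{B_H}W(0)\ge c$.

Use $\varphi$ on $[0,\frac12]$ with $b=8H^2$ and $\tau=\frac12+\frac1{4b}-s$. This gives $\int_{B_{1/2}}W(\frac12)\ge c$. Then use it on $[\frac12,1]$ with $b=1$ and $\tau=1+\vartheta^2-s$. For each fixed $\vartheta\in(0,1]$ and large $M$, we obtain
\begin{equation}\label{low}
Ca(\vartheta r)\ge\int_{B_{\vartheta r}(x)}w(\cdot,t)\ge c\,\vartheta^{2Q(1)}a(r),
\end{equation}
with constants independent of $\vartheta$.

If none of $r/H,\dots,r/H^J$ is good, then $a(r/H^J)\le H^{-J(m-1)}a(r)$. For a large constant $J$ this contradicts \eqref{low}. So each good radius is followed by another within $J$ steps. Moreover, \eqref{low} with $\vartheta=H^{-J}$ proves \eqref{F4} at all radii in $[r/H^J,r]$. Hence \eqref{F4} holds at all radii below any good one.

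Finally, suppose that no radius $r_0H^{-j}\ge r_1$ with $j\ge1$ is good. Since $1\le w\le M$,
\[r_1^n\le(Hr_1/r_0)^{m-1}r_0^nM,\qquad\text{that is,}\qquad1\le H^{m-1}M^{1-\varepsilon(m-1-n)}.\]
This is false for large $M$.\qed

\medskip
For the last lemma, write $r=|y|$, $\mathcal L_d=\Delta-d(\frac r2\partial_r+\gamma)$, and
\[g(u,v)=uv\Big[\Big(\frac u\theta\Big)^{\alpha-1}-\Big(\frac v{1-\theta}\Big)^{\alpha-1}\Big].\]

\begin{lem}\label{profile}
Let $\gamma=1/\alpha<\min\{1,n/2\}$ and $0<d<1/\Lambda_n(\gamma)$. For every large $\lambda$ there are $\theta\in(0,1)$ and positive smooth radial functions $P_1,P_2\le C(1+r)^{-\gamma}$ on $\R^n$ such that
\[-\mathcal L_1P_1=\mathcal L_dP_2=\lambda^2g(P_1,P_2).\]
Moreover, $\theta\to\frac12$ as $\lambda\to\infty$.
\end{lem}
\pf We seek a solution in which language 1 dominates a ball $r<c$ and language 2 dominates its exterior. The functions $Z_1=y_1(r^2/4)$ and $Z_2=y_2(dr^2/4)$ satisfy $\mathcal L_1Z_1=\mathcal L_dZ_2=0$. Put
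\[G(c)=\tfrac2c\big(Q_1(c^2/4)-Q_2(dc^2/4)\big).\]
At $c_-=2\sqrt{\xi_1}$ we have $G>0$, because $d\xi_1<\xi_2$. At a large $c_+>\max\{1,c_-\}$ we have $G<0$. Let $L=c_++1$. The maximum principle for $\mathcal L_1$ and $\mathcal L_d$ holds for bounded functions on unbounded regions, since $C+r^2$ is a supersolution for large $C$.

\step{Step 1. A truncated problem.} Let $\kappa>0$ be small and $K$ large. Take $(c,\theta)\in[c_-,c_+]\times[\frac13,\frac23]$ and a nonnegative continuous radial pair $(u,v)$. Define $a_0=g(u,v)/v$ for $r<c$ and $a_0=-g(u,v)/u$ for $r>c$. These quotients extend continuously to the axes. Let $a(r)$ be the point nearest to $a_0(r)$ in the interval
\[\big[\kappa\min\{\lambda|r-c|,\,1,\,(3L-r)_+\},\ K\big].\]
Let $(P_1,P_2)$ be the unique bounded solution, regular at the origin, of
\begin{gather*}
\mathcal L_dP_2=\lambda^2aP_2=-\mathcal L_1P_1\quad(r<c),\qquad\mathcal L_1P_1=\lambda^2aP_1=-\mathcal L_dP_2\quad(r>c),\\
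P_1(c)=\theta,\qquad P_2(c)=1-\theta.
\end{gather*}
Write $E$ for $P_2$ inside and $P_1$ outside. The maximum principle gives $0<E\le1$, $P_j\le1+\lambda^2K/(d\gamma)$, and
\begin{equation}\label{major}
P_1\ge\frac{Z_1}{3Z_1(c)}\quad(r\le c),\qquad P_2\ge\frac{Z_2}{3Z_2(c)}\quad(r\ge c).
\end{equation}
Put $Z=P_1+P_2$, and let $[\cdot]$ denote the outer value minus the inner value at $c$. Map $(u,v,c,\theta)$ to $(P_1,P_2)$ together with the projection of $(c+[Z'],\theta+[P_1']/\lambda)$ onto the parameter rectangle. For locally uniform convergence this map is compact, by local Lipschitz bounds, and continuous, by uniqueness. The Schauder--Tychonoff theorem gives a fixed point. We study arbitrary fixed points as $\lambda\to\infty$, along subsequences on which $(c,\theta)$ converges.

\step{Step 2. Away from the interface.} Comparison with hyperbolic cosines on balls of radius $|r-c|/2$ gives, for some $\kappa'>0$, the first of the bounds
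\begin{equation}\label{minor}
E\le Ce^{-\kappa'\lambda|r-c|}\quad(r\le L+1),\qquad E\le Ce^{-\kappa'\lambda}r^{-2\gamma}\quad(r\ge L).
\end{equation}
The second follows by comparison with $y_2(r^2/4)$.

Let $Y=P_1+dP_2$ and $I=Z'-rY/2$. Adding the equations gives, on each side of $c$,
\[Z'=I+rY/2,\qquad(r^{n-1}I)'=-(\tfrac n2-\gamma)r^{n-1}Y.\]
Here $Y=Z-(1-d)E$ inside and $Y=dZ+(1-d)E$ outside. This is a linear system for $(Z,I)$, with a forcing term that tends to zero in $L^1(0,L)$. On $[L,\infty)$, both $P_1$ and $P_2-P_2(L)Z_2/Z_2(L)$ are exponentially small, by \eqref{minor} and the maximum principle. By the equations, so are their derivatives at $L$. Thus $Z'(L)=Z(L)Z_2'(L)/Z_2(L)+o(1)$.

Apply Gronwall's inequality forward from $0$ and backward from $L$, and use $Z(c)=1$. We find that $Z=Z_1/Z_1(c)+o(1)$ inside and $Z=Z_2/Z_2(c)+o(1)$ outside, that $Z'$ is bounded on $[0,L]$, and that
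\begin{equation}\label{jump1}
[Z']=[I]=G(c)+o(1).
\end{equation}
For large $\lambda$, $Z$ is bounded independently of $\kappa$ and $K$. So we can fix $K$ for which the upper truncation is inactive. By \eqref{major} and \eqref{minor}, if $\kappa$ is small, the lower truncation is inactive wherever $\lambda|r-c|$ exceeds a large constant.

\step{Step 3. The interface.} Along a subsequence, $(P_1,P_2)(c-z/\lambda)$ converges in $C^1_{\rm loc}[0,\infty)$ to $(\Theta,1-\Theta)$, where $\Theta(0)=\theta$, $\Theta(\infty)=1$ and
\[-\Theta''\ge\max\{0,g(\Theta,1-\Theta)\}.\]
Hence $\Theta$ is concave and nondecreasing, and
\begin{equation}\label{energy}
\tfrac12\Theta'^2\ge\int_\Theta^1g(u,1-u)\,du.
\end{equation}
This bounds $\Theta'$ from below while $\Theta\le\frac56$. It follows that $g(\Theta,1-\Theta)/(1-\Theta)\ge c_\alpha\min\{z,1\}$, where $c_\alpha>0$ depends only on $\alpha$. Take $\kappa<c_\alpha/2$. Since $a_0$ vanishes at $r=c$ and the convergence is in $C^1$, the lower truncation is inactive on bounded $z$-intervals for large $\lambda$. The outer side is treated in the same way, with the components exchanged.

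Thus $a=a_0$ everywhere, and \eqref{energy} is an equality. Therefore
\begin{equation}\label{jump2}
\frac{[P_1']}\lambda=\Big(2\int_\theta^1g(u,1-u)\,du\Big)^{1/2}-\Big(-2\int_0^\theta g(u,1-u)\,du\Big)^{1/2}+o(1).
\end{equation}
The leading term has the sign of $\theta^{1-\alpha}-(1-\theta)^{1-\alpha}$, which is the sign of $\frac12-\theta$.

\step{Step 4. Matching.} By \eqref{jump1} and \eqref{jump2}, the parameter update points strictly inward on each side of the rectangle. So for large $\lambda$ the fixed point is interior, and $[Z']=[P_1']=0$. The pair is then a positive smooth solution on $\R^n$, and \eqref{jump2} gives $\theta\to\frac12$. The decay of $P_1$ follows from \eqref{minor}. Finally, $\mathcal L_dP_2\ge-C(1+r)^{-2\gamma}$, while $\mathcal L_d(H+r^2)^{-\gamma/2}\le-\frac{d\gamma}4(H+r^2)^{-\gamma/2}$ for large $H$. Comparison gives the decay of $P_2$.\qed

\end{document}
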